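# A Short Proof of Consensus for a Distributed Model Predictive Controller of Linear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a short proof of the consensus theorem of Bian, Du, Hu, and Liu for distributed model predictive control (DMPC) of identical linear agents with bounded inputs. As in their work, an input-free leader is the root of a spanning tree, the terminal gain comes from a modified Riccati equation matched to the graph, the terminal inputs are admissible, and the self-deviation weights dominate the neighbor-deviation weights. Each agent's past, assumed trajectory, and future terminal states are joined into one infinite plan. A control step overwrites one block of this plan and cannot raise the total cost of all plans. The closed-loop cost is therefore finite, which gives consensus when the neighbor-deviation weights are positive definite. An example shows that this last condition cannot simply be dropped. No Lyapunov theorem and no comparison of successive optimal costs is needed.

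*Index Terms*—Multi-agent systems, consensus, distributed model predictive control, cost improvement.

## I. Introduction

Distributed model predictive control (DMPC) lets the members of a multi-agent system coordinate their motion while respecting input constraints. In one widely used form, each agent announces an assumed trajectory and then optimizes against the trajectories announced by its neighbors. Applications include platoons of connected and automated vehicles (CAVs) and groups of autonomous underwater vehicles (AUVs) [1].

Such schemes must keep each agent close to what it announced. In [2], this was enforced by a constraint. A self-deviation penalty, with a condition on its weight, was used for platoons in [3]. That approach was carried over to unidirectional topologies in [4], to switching topologies in [5], and to topologies in which every vehicle hears some preceding vehicle in [6]. Bian, Du, Hu, and Liu [1] treated linear agents on graphs with a spanning tree by driving the terminal states with a Riccati-based protocol of the kind studied in [7]. The proofs in [1][4][6] estimate the difference between the optimal costs of two successive problems, whose horizons are shifted by one step. In [1], the shift leaves a nonzero terminal term. An infinite series is added to cancel it, the series is bounded by eigenvalue estimates, and a Lyapunov theorem is applied.

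This paper reproves the main result of [1], its Theorem 3. There are two contributions:

1) Trajectories are written as infinite plans in absolute time, so that nothing is shifted. Compared with [1][4][6], no boundary terms arise, and the analysis reduces to comparing two feasible points of one problem. Terminal consensus and recursive feasibility are also proved directly, without the lemmas of [1].

2) Under the hypotheses of [1], the same comparison bounds the closed-loop cost for all positive semidefinite weights and every choice of minimizers. Consensus follows for positive definite neighbor-deviation weights. We show that it can fail when these weights vanish.

Following the cost of a complete trajectory while parts of it are replaced is the idea behind cost improvement for rollout algorithms [8][9]. Bounding a coupled cost by a separable one that agrees with it at the current point is the majorization–minimization principle [10]. The use of the triangle inequality and the weight condition comes from [1][3][4]. What is offered here is the combination of these ideas into a shorter proof.

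Sections II and III recall the problem and the controller. Section IV contains the proofs, Section V specializes the result to vehicles, and Section VI concludes.

*Notations:* Let $\mathbb F=\{1,\dots,N\}$. For a real symmetric $M\ge0$ and a real or complex vector $y$, let $\|y\|_M=\sqrt{y^HMy}$. For a sequence $\mathbf y=(y(0),y(1),\dots)$, let
$$|\mathbf y|_M=\sum_{s=0}^{\infty}\|y(s)\|_M .$$
Both satisfy the triangle inequality, since $\|y\|_M=\|M^{1/2}y\|$. The spectral radius is $\rho(\cdot)$, and $|\mathbb S|$ is the size of a set $\mathbb S$. The argument $(k|t)$ marks a prediction for time $t+k$ made at time $t$.

## II. Problem Formulation

We recall from [1] the agents, their network, and their goal.

### A. Agent dynamics modeling

The followers $i\in\mathbb F$ and the leader $0$ obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\quad u_i(t)\in\mathbb U_i,\qquad x_0(t+1)=Ax_0(t). \tag{1}$$
Here $x_i(t)\in\mathbb R^n$, and $\mathbb U_i\subset\mathbb R^m$ is a compact box with the origin in its interior.

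### B. Communication topology modeling

Follower $i$ receives data from the agents in $\mathbb I_i\subseteq(\mathbb F\cup\{0\})\setminus\{i\}$ and sends data to those in $\mathbb O_i=\{j\in\mathbb F: i\in\mathbb I_j\}$. The graph has an edge from $j$ to $i$ when $j\in\mathbb I_i$.

*Assumption 1:* Every follower can be reached from the leader by a directed path.

In particular, no $\mathbb I_i$ is empty. Define $W\in\mathbb R^{N\times N}$ by $W_{ij}=1/|\mathbb I_i|$ if $j\in\mathbb I_i$, and $W_{ij}=0$ otherwise. This is the matrix $\mathcal D_{\mathcal B}^{-1}\mathcal A$ of [1].

### C. Control objective formulation

Asymptotic consensus means that
$$\lim_{t\to\infty}\big(x_i(t)-x_0(t)\big)=0,\qquad i\in\mathbb F. \tag{2}$$

## III. DMPC Controller Design

The controller of [1] consists of a local problem, a terminal update, and a rule for passing from one step to the next.

### A. Open-loop optimization problem design

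Fix a horizon $N_p\ge1$ and weights $R_i,F_i,G_i\ge0$. The superscripts $p$, $a$, and $*$ mark predicted, assumed, and optimal trajectories. The leader announces $x_0^a(k|t)=x_0(t+k)$. Write $z_i(t)=x_i^a(N_p|t)$ for the assumed terminal state of any agent.

*Problem $\mathcal P_i(t)$:* Minimize
$$J_i=\sum_{k=0}^{N_p-1}\Big(\|u_i^p(k|t)\|_{R_i}+\|x_i^p(k|t)-x_i^a(k|t)\|_{F_i}+\sum_{j\in\mathbb I_i}\|x_i^p(k|t)-x_j^a(k|t)\|_{G_i}\Big) \tag{3}$$
over the trajectories of (1), with inputs in $\mathbb U_i$, that satisfy
$$x_i^p(0|t)=x_i(t),\qquad x_i^p(N_p|t)=z_i(t). \tag{4}$$

### B. Update law design for assumed terminal states

The terminal states of the followers evolve by
$$z_i(t+1)=Az_i(t)+Bv_i(t),\qquad v_i(t)=\frac{1}{|\mathbb I_i|}K\sum_{j\in\mathbb I_i}\big(z_j(t)-z_i(t)\big). \tag{5}$$
The gain is $K=S^{-1}B^TPA$ with $S=I+B^TPB$, where $P$ satisfies the modified algebraic Riccati equation
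$$P=A^TPA-(1-\delta^2)K^TSK+Q. \tag{6}$$
Recursion (5) does not involve the optimization, so all $z_i(t)$ and $v_i(t)$ are determined at time $0$.

*Assumption 2:* The design data in (6) satisfy $P>0$, $Q>0$, and $\delta\ge\rho(W)$.

*Remark 1:* Every controller covered by [1] meets Assumption 2. The matrices $P>0$ and $Q>0$ are part of its definition, and each of the conditions (17) and (18) in [1] includes $\delta>\rho(W)$. Controllability and the upper bounds on $\delta$ serve there to make (6) solvable (see [7, Lemma 5.1]) and have no further role. Formula (12) of [1] prints $K$ with the opposite sign. That is a misprint: for $N=1$ and $A=B=1$, it would multiply the terminal error by $1+P/(1+P)$ at every step.

### C. DMPC algorithm design

Initially, follower $i$ picks any inputs $u_i^a(0|0),\dots,u_i^a(N_p-1|0)\in\mathbb U_i$ and lets $x_i^a(\cdot|0)$ be the trajectory they generate from $x_i(0)$. At each time $t\ge0$, all followers take these steps in parallel:

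1) Exchange assumed state trajectories with the neighbors.

2) Choose any minimizer of $\mathcal P_i(t)$ and apply $u_i(t)=u_i^*(0|t)$.

3) Form the next assumed trajectory:
$$\begin{aligned}u_i^a(\cdot|t+1)&=\big(u_i^*(1|t),\dots,u_i^*(N_p-1|t),\ v_i(t)\big),\\ x_i^a(\cdot|t+1)&=\big(x_i^*(1|t),\dots,x_i^*(N_p|t),\ z_i(t+1)\big).\end{aligned} \tag{7}$$

## IV. Closed-loop System Analysis

Theorems 1–3 below correspond to Theorems 1–3 of [1]. The first two are preparatory, and the main simplification is in the third.

### A. Terminal consensus analysis

Let $E(t)$ be the $n\times N$ matrix with columns $z_i(t)-z_0(t)$. By (5), the inputs $v_i(t)$ are the columns of $K(E(t)W^T-E(t))$. Hence
$$E(t+1)=\mathcal T(E(t)),\qquad \mathcal T(Y)=AY+BK(YW^T-Y).$$

*Theorem 1:* Under Assumptions 1 and 2, there are $c>0$ and $r\in(0,1)$, independent of $E(0)$, such that $\|E(t)\|$ and all $\|v_i(t)\|$ are at most $c\,r^t\|E(0)\|$.

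*Proof:* It suffices to show that $|\lambda|<1$ for every eigenvalue $\lambda$ of $\mathcal T$ on $\mathbb C^{n\times N}$. Right multiplication by $W^T$ commutes with $\mathcal T$, so the eigenspace of $\lambda$ contains some $Y\ne0$ with $YW^T=\sigma Y$. Then $\sigma$ is an eigenvalue of $W$, so $|\sigma|\le\delta$. A nonzero column $y$ of $Y$ satisfies $\lambda y=Ay+Bw$ with $w=(\sigma-1)Ky$. Completing the square by means of $B^TPA=SK$, and then using $w+Ky=\sigma Ky$ and (6), we get
$$\begin{aligned}|\lambda|^2\|y\|_P^2+\|w\|^2&=\|Ay\|_P^2-\|Ky\|_S^2+\|w+Ky\|_S^2\\&\le\|Ay\|_P^2-(1-\delta^2)\|Ky\|_S^2=\|y\|_P^2-\|y\|_Q^2 .\end{aligned}$$
Thus $|\lambda|<1$. ∎

*Remark 2:* This Riccati computation is standard; compare [7, Proposition 2]. The common eigenvector takes the place of the block triangularization in [1].

### B. Recursive feasibility analysis

Let $\mathbb E$ be the set of initial errors $E(0)$ for which $v_i(t)\in\mathbb U_i$ for all $i$ and $t$. It contains the set constructed in the proof of [1, Theorem 2].

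*Theorem 2:* Under Assumptions 1 and 2, $\mathbb E$ is a neighborhood of the origin. If $E(0)\in\mathbb E$, then for all $i$ and $t$ the assumed trajectory is feasible for $\mathcal P_i(t)$, and a minimizer exists.

*Proof:* The first claim follows from Theorem 1, because $0$ is interior to each $\mathbb U_i$. At $t=0$, the assumed trajectory is feasible by construction. If it is feasible at time $t$, a minimizer exists by compactness. This minimizer ends at $z_i(t)$, and (7) extends it to $z_i(t+1)$ with the admissible input $v_i(t)$. So the assumed trajectory is feasible at time $t+1$. ∎

### C. Closed-loop consensus analysis

The *plan* of follower $i$ at time $t$ lists its past, its assumed trajectory, and the continuation given by (5):
$$\begin{aligned}\mathbf x_i^t&=\big(x_i(0),\dots,x_i(t-1);\ \ x_i^a(0|t),\dots,x_i^a(N_p-1|t);\ \ z_i(t),z_i(t+1),\dots\big),\\ \mathbf u_i^t&=\big(u_i(0),\dots,u_i(t-1);\ \ u_i^a(0|t),\dots,u_i^a(N_p-1|t);\ \ v_i(t),v_i(t+1),\dots\big).\end{aligned}$$
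The leader's plan $\mathbf x_0^t=(x_0(0),x_0(1),\dots)$ never changes. The total cost of the plans is
$$C(t)=\sum_{i\in\mathbb F}\Big(|\mathbf u_i^t|_{R_i}+\sum_{j\in\mathbb I_i}|\mathbf x_i^t-\mathbf x_j^t|_{G_i}\Big).$$
It is finite, since its terms decay geometrically by Theorem 1.

*Theorem 3:* Suppose that Assumptions 1 and 2 hold, that $E(0)\in\mathbb E$, and that
$$F_i\ge|\mathbb O_i|\sum_{j\in\mathbb O_i}G_j,\qquad i\in\mathbb F. \tag{8}$$
Then, for every choice of minimizers,
$$\sum_{t=0}^{\infty}\sum_{i\in\mathbb F}\Big(\|u_i(t)\|_{R_i}+\sum_{j\in\mathbb I_i}\|x_i(t)-x_j(t)\|_{G_i}\Big)\le C(0)<\infty. \tag{9}$$
If the $G_i$ are positive definite, consensus (2) holds.

*Proof:* By (4) and (7), the plan at time $t+1$ is the plan at time $t$ with the assumed values in its middle block replaced by the optimal ones. Put $\Delta_i=\mathbf x_i^{t+1}-\mathbf x_i^t$, so that $\Delta_0=0$. For each follower,
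$$|\mathbf u_i^{t+1}|_{R_i}+\sum_{j\in\mathbb I_i}|\mathbf x_i^{t+1}-\mathbf x_j^t|_{G_i}+|\Delta_i|_{F_i}\ \le\ |\mathbf u_i^t|_{R_i}+\sum_{j\in\mathbb I_i}|\mathbf x_i^t-\mathbf x_j^t|_{G_i}. \tag{10}$$
Indeed, outside the middle block the two sides agree term by term. Inside it, the left side is $J_i$ at the minimizer, and the right side is $J_i$ at the assumed trajectory, which is feasible by Theorem 2.

The Cauchy–Schwarz inequality and (8) give $\sum_{j\in\mathbb O_i}\|y\|_{G_j}\le\|y\|_{F_i}$ for every $y$. Therefore
$$\sum_{i\in\mathbb F}\sum_{j\in\mathbb I_i}|\Delta_j|_{G_i}=\sum_{i\in\mathbb F}\sum_{j\in\mathbb O_i}|\Delta_i|_{G_j}\le\sum_{i\in\mathbb F}|\Delta_i|_{F_i}. \tag{11}$$
The triangle inequality, followed by (11) and (10), now yields
$$C(t+1)\le\sum_{i\in\mathbb F}\Big(|\mathbf u_i^{t+1}|_{R_i}+\sum_{j\in\mathbb I_i}\big(|\mathbf x_i^{t+1}-\mathbf x_j^t|_{G_i}+|\Delta_j|_{G_i}\big)\Big)\le C(t).$$

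The first $t$ entries of each plan are the actual closed-loop values. So the first $t$ terms of the series in (9) add up to at most $C(t)\le C(0)$, which proves (9). If every $G_i>0$, then (9) forces $x_i(t)-x_j(t)\to0$ on every edge. Adding these differences along a path from the leader gives (2). ∎

The remaining remarks compare Theorem 3 with [1]. The proof does not depend on them.

*Remark 3 (the earlier proof):* Summed over $i$, the left side of (10) is the Lyapunov function of [1] plus the cost already incurred. Keeping the past and pricing the assumed plans removes the shift and its boundary terms. It also removes two delicate steps. The Lyapunov lemma in [1] asks for a continuous closed-loop map, although minimizers need not be unique. The series estimate in [1] infers a spectral norm below one from a spectral radius below one, which is not valid for general matrices.

*Remark 4 (scope):* Keep Assumptions 1 and 2, condition (8), and $G_i>0$.

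1) *Stability.* Let $E(0)\in\mathbb E$, and choose $g>0$ with $G_i\ge gI$ for all $i$. Adding along a path in (9) gives $\sum_t\|x_i(t)-x_0(t)\|\le C(0)/\sqrt g$. Moreover, $C(0)$ is a seminorm of the finitely many initial errors $x_i(0)-x_0(0)$ and inputs $u_i^a(k|0)$. Small initial data thus give uniformly small errors.

2) *Other initial data.* Consensus holds on every run whose problems all remain feasible, even if $E(0)\notin\mathbb E$. By Theorems 1 and 2, $E(t_1)\in\mathbb E$ for some $t_1$. The assumed trajectories at time $t_1+1$ then form a valid initialization with $E(t_1+1)\in\mathbb E$, and Theorem 3 applies from there.

3) *Inexact solutions.* Inequality (10) needs only a feasible point that is no worse than the assumed trajectory. Theorem 3 therefore also covers such suboptimal solutions, in the spirit of [11].

*Remark 5 (singular weights):* In [1], weighted norms are defined for positive definite matrices, and the last step of the proof uses definiteness of $G_i$. The weights are nevertheless listed there as $G_i\ge0$. Read that way, the consensus claim is false.

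To see this, take $N=1$, $N_p=2$, $A=\mathrm{diag}\{1,\frac12\}$, $B=R_1=I$, $F_1=G_1=0$, $\mathbb U_1=[-1,1]^2$, $\delta\in(0,1)$, and $x_0\equiv0$. Start from $x_1(0)=(1,1)^T$ with assumed inputs $0$ and $-A^2x_1(0)$. Then $E\equiv0$, and the other hypotheses of [1] hold. At a state $x$, a feasible trajectory with first input $u$ costs
$$\|u\|+\|A^2x+Au\|\ge\|Au\|+\|A^2x+Au\|\ge\|A^2x\|.$$
Equality throughout requires that $u$ lie on the first axis and that $Au$ be a multiple of $A^2x$. So if $x\in[-1,1]^2$ has a nonzero second entry, the unique minimizer has $u=0$. Hence $x_1(t)=(1,2^{-t})^T\not\to0$.

Singular $G_i$ are harmless under a detectability condition. Suppose that, for each $i$, every solution of $e(t+1)=Ae(t)+Bu(t)$ with $R_iu(t)\to0$ and $G_ie(t)\to0$ satisfies $e(t)\to0$. If some $j\in\mathbb I_i$ tracks the leader, then (9) gives $R_iu_i\to0$ and $G_i(x_i-x_0)\to0$, so $i$ tracks it too. Induction along paths from the leader gives (2).

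## V. Applications to Multi-vehicle Cooperation

Bound (9) gives explicit estimates for the two vehicle models of [1]. In both cases we assume the hypotheses of Theorem 3, with identical linear models, no disturbances, and an input-free leader. Both use a common weight $G_i=G>0$, for which (8) reads $F_i\ge|\mathbb O_i|^2G$.

### A. Application 1: cooperative diving of multiple AUVs

The state consists of the depth $h_i$, the pitch angle, and the pitch rate, and $G=\mathrm{diag}\{10,5,1\}$. All three tracking errors tend to zero. Adding along a path in (9) shows that each AUV satisfies
$$\sum_{t\ge0}|h_i(t)-h_0(t)|\le C(0)/\sqrt{10}.$$

### B. Application 2: platoon control of multiple CAVs

The state consists of the position $p_i$, the velocity, and the acceleration, and $G=\mathrm{diag}\{5,2.5,1\}$. Let $d$ be the desired gap. Since $A$ fixes $(1,0,0)^T$, the translated states $x_i+(id,0,0)^T$ also obey (1), and the controller is applied to them. If every CAV hears its predecessor, (9) gives
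$$\sum_{t\ge0}\sum_{i\in\mathbb F}|p_{i-1}(t)-p_i(t)-d|\le C(0)/\sqrt5 .$$

## VI. Conclusion

The consensus theorem of [1] rests on two facts. The terminal protocol makes the cost of the initial plans finite, and the weight condition prevents feasible replanning from raising it. With positive definite neighbor-deviation weights and a spanning tree rooted at the leader, finite cost implies consensus. The argument relies on exact models and delay-free communication. Disturbances and delays are not treated here.
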